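# Iterative Learning Beyond Half the Diversity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning task often has many good strategies, and one would like to find $M$ of them at pairwise distance at least $\delta$. Population-based training (PBT) optimizes them jointly, while iterative learning (ITR) trains one at a time. Fu et al. proved that ITR matches the optimal PBT reward at separation $\delta/2$. We determine when this constant can be improved by training more policies with the same subroutine and keeping $M$ of them. For an arbitrary metric, we identify a single geometric obstruction to improvement. For $L_p$ distances, we find the exact dimension-free threshold: it is $2^{-1/p}\delta$ for $1\le p\le2$ and $(2^p-2)^{-1/p}\delta$ for $2\le p<\infty$. Every smaller separation is attainable without loss of reward, and no larger one is. For $p\le2$, polynomially many calls in $M$ suffice. In particular, Euclidean and kernel-based measures admit every separation below $\delta/\sqrt2$.

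## 1 Introduction

Diversity constraints couple every pair of policies in a population, which makes joint training difficult. ITR removes this coupling. Each step maximizes the reward of one policy while keeping it away from policies that are already fixed.

Fu et al. [1, Thm. 4.1] bounded the price of this simplification. For any metric, ITR with threshold $\delta/2$ collects at least the optimal reward of PBT with threshold $\delta$. The constant is tight if every trained policy must be kept. For example, take $M=2$ and policies at $0,\delta/2,\delta$ on a line, with the middle one most rewarding.

A learner may, however, train additional policies and discard some. We ask what separation it can then guarantee, using a number of calls that depends on neither the dimension nor the size of the policy class.

We first show that $\delta/2$ can be improved unless the metric contains large approximate bipyramids, a configuration defined in Sec. 4.1. We then compute the optimal constant for every $L_p$ distance. Finally, we reduce the number of calls to a polynomial in $M$ when $p\le2$. Table 1 summarizes the results. In every case, each member of the PBT population is matched by a policy of at least its own reward.

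**Table 1.** Fraction of $\delta$ attainable with no loss of reward.

| Diversity measure | Fu et al. | This paper | Calls |
|---|---|---|---|
| Euclidean, MMD, Hellinger | $1/2$ | $1/\sqrt2-\varepsilon$, sharp | $\mathrm{poly}(M)$ |
| $L_p$, $1<p\le2$ | $1/2$ | $2^{-1/p}-\varepsilon$, sharp | $\mathrm{poly}(M)$ |
| $L_p$, $2<p<\infty$ | $1/2$ | $(2^p-2)^{-1/p}-\varepsilon$, sharp | $2^{\mathrm{poly}(M)}$ |
| Any metric without large bipyramids | $1/2$ | above $1/2$ | $2^{\mathrm{poly}(M)}$ |

## 2 Related Work

**Diverse policies.** Iterative methods include DIPG [2] and RSPO [3], while DvD [4] trains a population jointly. The theorem of Fu et al. [1] is the closest earlier result. We know of no published dimension-free guarantee above $\delta/2$ for this subroutine with arbitrary rewards and population size.

**Dispersion.** The factor $1/2$ goes back to greedy algorithms for clustering and max-min dispersion [5, 6], and it also underlies threshold methods with utilities [7]. Nets preserve almost all the separation, but their size is exponential in the doubling dimension [8]. Oracle-based methods exist for sum diversity [9] and for Hamming distance, where the cost depends on the required distance [10]. Ramsey arguments for repeated oracle queries appear in [11].

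**Diameter.** The constant $\sqrt2$ is known for maintaining the Euclidean diameter, which is the case of two points without rewards [12, 13]. For $p=2$, our Lemma A.1 is a form of the variance argument used there.

**Tools.** We use Schoenberg's theory of negative type [14] and inequalities of Clarkson [15] and Wells and Williams [16]. Our fans resemble the diametral sequences of Brodskii and Milman [17]. Our polynomial algorithm uses the perceptron argument [18] and the idea of enumerating an online learner's mistakes [19].

## 3 Preliminary

**Notation:** An instance consists of a policy class $\Pi$, a return $J:\Pi\to\mathbb R$, and a map from $\Pi$ into a metric space $(\mathcal X,D)$ of behaviors. We also write $D$ for the induced distance between policies. A list is *$r$-separated* if all its pairwise distances are at least $r$. Throughout, $M\ge2$ and $\delta>0$.

**Population-Based Training:** We assume that the PBT problem is feasible. Its value is
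$$T_1=\sup\Big\{\sum_{i=1}^M J(o_i):\ o_1,\dots,o_M\in\Pi\text{ are }\delta\text{-separated}\Big\}.\tag{1}$$

**Iterative Learning:** A *call* assigns thresholds $\theta_y$ to previously returned policies $y$ and solves
$$\max_{\pi\in\Pi}J(\pi)\quad\text{s.t.}\quad D(\pi,y)\ge\theta_y\ \text{ for all such }y,\tag{2}$$
or reports infeasibility. Unspecified thresholds are zero. As in [1], we assume that maximizers exist.

A *$\tau$-accurate* call may violate each constraint by $\tau$. Its answer must still have at least the reward of every feasible policy, and it may report infeasibility only if (2) is infeasible. Exact calls are $\tau$-accurate for every $\tau\ge0$.

A learner sees the rewards and mutual distances of the returned policies, which form its *pool*. It **attains $r$** if, for every instance and every $\delta$-separated $o_1,\dots,o_M$, the pool contains $r$-separated $\tilde\pi_1,\dots,\tilde\pi_M$ with
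$$J(\tilde\pi_i)\ge J(o_i)\qquad(1\le i\le M).\tag{3}$$
The best $r$-separated $M$-subset of the pool then has total reward $T_2\ge T_1$.

**Diversity Measures:** An *$L_p$ distance* has the form $\|\Phi(\pi)-\Phi(\pi')\|_p$, where $\Phi$ maps policies into a real $L_p$ space. The case $p=2$ includes Euclidean distance between behavior descriptors, Hellinger distance, and maximum mean discrepancy (MMD).

A symmetric function $\psi$ vanishing on the diagonal has *negative type* if $\sum_{i,j}a_ia_j\psi(x_i,x_j)\le0$ whenever $\sum_i a_i=0$. We use two facts from [14].

- For $0<p\le2$, the function $|s-t|^p$ on $\mathbb R$ has negative type. By integration, so does $\|f-g\|_p^p$.
- If $\psi$ has negative type, then $e^{-\lambda\psi}$ is a positive semidefinite kernel for every $\lambda>0$.

## 4 Analysis of the Attainable Diversity

### 4.1 When Can One Half Be Improved?

Suppose that a learner guesses the distances from an unknown target $o$ to the returned policies and uses them as thresholds. The target stays feasible, so every answer has at least its reward. The learner may never see $o$, but many answers will be about as far from each other as from $o$, or farther. We give this pattern a name.

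**Definition 4.1.** A list $x_1,\dots,x_k$ is an *$\eta$-fan around $o$* if, for some $\rho\ge0$,
$$D(o,x_l)\le\rho+\eta\ \text{ for all }l,\qquad D(x_l,x_m)\ge\rho\ \text{ for }l\ne m.$$
A number $r>0$ is *safe* if there are $k\ge2$ and $\eta>0$ with the following property in $\mathcal X$. Whenever $D(o,z)\ge\delta$, every $\eta$-fan of length $k$ around $o$ with all pairwise distances below $r$ has a member at distance at least $r+\eta$ from $z$.

**Theorem 4.2.** *Let $D$ be any metric, and let $r$ be safe with parameters $k,\eta$. Algorithm 1 attains $r$ using $2^{O(M^{k+1})}$ calls, which need only be $\eta/2$-accurate. The implied constant depends only on $r/\eta$.*

The proof is in App. A.1. By the triangle inequality, every $r<\delta/2$ is safe. To describe when larger values are safe, call $o,z,x_1,\dots,x_k$ a *$(k,\eta)$-bipyramid* if $D(o,z)\ge\delta$ and every other pairwise distance is within $\eta$ of $\delta/2$.

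**Theorem 4.3.** *Let $(\mathcal X,D)$ be any metric space.*

*(a) If $\mathcal X$ has no $(k,\eta)$-bipyramid for some $k\ge2$ and $\eta>0$, then $\delta/2+\eta/4$ is safe. It is therefore attained for every $M$.*

*(b) Otherwise, let $r>\delta/2$, $\tau>0$ and $N\ge1$. There is an instance in $\mathcal X$, feasible for $M=2$, on which $\tau$-accurate answers can prevent every learner from obtaining an $r$-separated pair in $N$ calls.*

The proof is in App. A.2. Part (a) covers every uniformly convex norm. Indeed, as $\eta\to0$, uniform convexity forces each $x_l$ toward $(o+z)/2$, so two of them cannot remain about $\delta/2$ apart.

### 4.2 The Exact Threshold for $L_p$ Distances

For $1\le p<\infty$, define
$$\kappa_p=\begin{cases}2^{-1/p},&p\le2,\\(2^p-2)^{-1/p},&p\ge2.\end{cases}$$
Thus $\kappa_p>1/2$ for every $p>1$, with maximum $\kappa_2=1/\sqrt2$.

**Theorem 4.4 (Main).** *Let $1\le p<\infty$ and $M\ge2$.*

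*(a) For every $0<r<\kappa_p\delta$, a deterministic learner attains $r$ for all $L_p$ distances. In particular, $T_2\ge T_1$. Its number of calls is bounded in terms of $M$, $p$ and $r/\delta$ alone.*

*(b) For every $N$, there is a feasible finite instance with an $L_p$ distance on which no learner making $N$ exact calls obtains $M$ policies with separation greater than $\kappa_p\delta$. This holds for randomized learners, whatever reward they accept.*

The proof is in App. A.3. For $p\le2$, the next theorem reaches the same threshold with polynomially many calls.

**Theorem 4.5.** *Suppose that $D^p$ has negative type for some $p>0$. Let $0<\varepsilon<1/2$ and $k=\lceil8/\varepsilon^2\rceil$. Algorithm 2 attains $(1/2-\varepsilon)^{1/p}\delta$ using at most*
$$(3Mk^2)^{2^{k^2}}=M^{O_\varepsilon(1)}$$
*exact calls.*

The proof is in App. A.4.

### 4.3 Practical Remark

After adding $1$, the RBF measure of [1] is $R(\pi,\pi')=1-\langle\mu_\pi,\mu_{\pi'}\rangle$, where $\mu_\pi$ is the kernel mean of the state distribution. We have
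$$2R(\pi,\pi')=\|\mu_\pi-\mu_{\pi'}\|^2+(1-\|\mu_\pi\|^2)+(1-\|\mu_{\pi'}\|^2).$$
Giving each policy a private orthogonal coordinate shows that $\sqrt R$, set to zero on the diagonal, is an $L_2$ distance. For a PBT constraint $R\ge\delta$ between distinct policies, the theorem of [1] applied to $\sqrt R$ gives $R\ge\delta/4$. Theorem 4.5 gives $R\ge(1/2-\varepsilon)\delta$.

No general improvement is possible for Wasserstein distances. Between point masses they equal the ground metric, which may be $\ell_1$, and $\kappa_1=1/2$.

## 5 Method

**Threshold search.** Our first algorithm replaces the unknown targets in order of decreasing reward. It enumerates all guesses of the current target's distances.

> **Algorithm 1.** Let $r$ be safe with parameters $k,\eta$. Put $g=\lceil2r/\eta\rceil+1$, $G=\{0,\eta/2,\dots,g\eta/2\}$ and $K=|G|M^k$. Start from the empty prefix.
>
> Given a prefix $\tilde\pi_1,\dots,\tilde\pi_{j-1}$ with $j\le M$, do the following for every $(\theta_1,\dots,\theta_K)\in G^K$.
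>
> 1. Make $K$ successive calls, with answers $x_1,\dots,x_K$. Call $m$ uses threshold $r+\eta$ for each prefix member and $\theta_l$ for each $x_l$ with $l<m$. Abandon this guess if a call reports infeasibility.
> 2. For every $m$, recurse on the prefix extended by $x_m$.

**Predicted thresholds.** Algorithm 1 branches once per target, which is exponentially costly. Our second algorithm serves all targets together. Put
$$d=1-\exp(-\varepsilon D^p/\delta^p).$$
By Schoenberg's theorem, there are unit vectors $\varphi(\pi)$ with $d(\pi,\pi')=1-\langle\varphi(\pi),\varphi(\pi')\rangle$. Since $d$ is strictly increasing in $D$, thresholds on $d$ define calls of the form (2). A threshold of at most $0$ is vacuous, and one of at least $1$ is infeasible.

> **Algorithm 2.** Put $\eta=1/k$, $K=Mk^2$ and $W_0=\{0\}$. In each round $t=0,\dots,k^2-1$, do the following.
>
> 1. For each $w\in W_t$ in turn, make a *run* of $K$ successive calls, ending it early upon infeasibility. For every policy $y$ returned so far, in any run, each call requires
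> $$d(\pi,y)\ge\theta_w(y):=1-\langle w,\varphi(y)\rangle-\eta.$$
> 2. Set $W_{t+1}=\{w\pm\eta\varphi(y):w\in W_t,\ y\text{ in the pool}\}$.

All the inner products are computable from distances within the pool. Each $w$ predicts the distances from an unknown target, including distances to answers of other runs. Every target acquires an accurate predictor within a number of rounds independent of $M$.

Both algorithms finish by selecting the best $M$-subset of the pool with the required separation.

## 6 Conclusion

The subroutine of iterative learning can preserve more than half of the diversity threshold at no cost in reward. Bipyramids are the only obstruction, and $\kappa_p$ is the exact dimension-free constant for $L_p$ distances.

**Limitations:** Our learners use far more than the $M$ calls of [1], and their constants are impractical. The bounds count calls. The final selection is an exhaustive search, so we do not claim polynomial running time. Like the earlier theorem, ours assume globally optimal rewards in each call.

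**Future Directions:** We do not know whether polynomially many calls suffice for $p>2$, or whether the exponent in Theorem 4.5 can be made independent of $\varepsilon$.

## References

[1] W. Fu, W. Du, J. Li, S. Chen, J. Zhang, Y. Wu. Iteratively learn diverse strategies with state distance information. NeurIPS, 2023.

[2] M. Masood, F. Doshi-Velez. Diversity-inducing policy gradient. IJCAI, 2019.

[3] Z. Zhou, W. Fu, B. Zhang, Y. Wu. Continuously discovering novel strategies via reward-switching policy optimization. ICLR, 2022.

[4] J. Parker-Holder, A. Pacchiano, K. Choromanski, S. Roberts. Effective diversity in population based reinforcement learning. NeurIPS, 2020.

[5] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[6] S. Ravi, D. Rosenkrantz, G. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.* 42, 1994.

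[7] M. Fahrbach et al. GIST: Greedy independent set thresholding for max-min diversification with submodular utility. arXiv:2405.18754.

[8] R. Addanki, A. McGregor, A. Meliou, Z. Moumoulidou. Improved approximation and scalability for fair max-min diversification. arXiv:2201.06678.

[9] J. Gao et al. Obtaining approximately optimal and diverse solutions via dispersion. arXiv:2202.10028.

[10] S. Kumabe. Max-distance sparsification for diversification and clustering. arXiv:2411.02845.

[11] G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. arXiv:1811.06799.

[12] P. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica* 72, 2015.

[13] M. Hajiaghayi, M. Monemizadeh. Finding the farthest in high dimensions. arXiv:2611.17050.

[14] I. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS* 44, 1938.

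[15] J. Clarkson. Uniformly convex spaces. *Trans. AMS* 40, 1936.

[16] J. Wells, L. Williams. *Embeddings and Extensions in Analysis.* Springer, 1975.

[17] M. Brodskii, D. Milman. On the center of a convex set. *Dokl. Akad. Nauk SSSR* 59, 1948.

[18] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[19] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[20] P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.

## A Proofs

Answers are indexed by their calls, so a list of answers may repeat a policy.

### A.1 Proof of Theorem 4.2

The Ramsey number $R(k,M)$ is at most $\binom{M+k-2}{k-1}\le M^{k-1}$ [20]. Hence every list of $M^{k-1}$ points has either $M$ members that are $r$-separated or $k$ members with all pairwise distances below $r$.

Fix $\delta$-separated targets, ordered so that $J(o_1)\ge\dots\ge J(o_M)$. Call a prefix $\tilde\pi_1,\dots,\tilde\pi_{j-1}$ *good* if it is $r$-separated and
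$$J(\tilde\pi_i)\ge J(o_i),\qquad D(\tilde\pi_i,o_s)\ge r+\eta\qquad\text{for all }i<j\text{ and }s\ge j.$$
The empty prefix is good. We show that a good prefix with $j\le M$ can either be completed within the pool or be extended to a good prefix that the algorithm visits.

Consider the guess in which each $\theta_l$ is the largest element of $G$ not exceeding $D(o_j,x_l)$. We reuse the stored answer whenever a call is repeated. Then $x_l$ depends only on the prefix and $\theta_1,\dots,\theta_{l-1}$, so this guess is well defined by induction on $l$.

The target $o_j$ is feasible in all $K$ calls of this guess. Each answer therefore has reward at least $J(o_j)$ and distance at least $r+\eta/2$ from the prefix.

By the pigeonhole principle, some list $F$ of $M^k$ answers shares one threshold $\theta$. Its pairwise distances are at least $\theta-\eta/2$.

*Case 1: $F$ has $M$ members that are $r$-separated.* Use $M-j+1$ of them as $\tilde\pi_j,\dots,\tilde\pi_M$. Their rewards are at least $J(o_j)\ge\dots\ge J(o_M)$, so (3) holds.

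*Case 2: $F$ has no such members.* The largest grid value is at least $r+\eta/2$, so $\theta$ is not that value. Thus $D(o_j,x)<\theta+\eta/2$ for all $x\in F$. It follows that $F$ is an $\eta$-fan around $o_j$, with $\rho=\max(\theta-\eta/2,0)$.

Fix $s>j$. If $M^{k-1}$ members of $F$ had distance below $r+\eta$ from $o_s$, the Ramsey bound would give $k$ of them with all pairwise distances below $r$. This contradicts safety. The later targets therefore exclude fewer than $M^k$ members in total. Any remaining member extends the prefix to a good one.

Induction on $j$ proves that $r$ is attained. Each visited prefix of length less than $M$ causes at most $b=K|G|^K$ calls and has at most $b$ children. The total number of calls is at most $b+\dots+b^M=2^{O(M^{k+1})}$. ∎

### A.2 Proof of Theorem 4.3

(a) Put $\beta=\eta/4$ and $r=\delta/2+\beta$. Suppose that safety fails for the parameters $k,\beta$. Then there are $o,z$ with $D(o,z)\ge\delta$, and a fan satisfying
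$$D(o,x_l)\le\rho+\beta,\qquad \rho\le D(x_l,x_m)<r\quad(l\ne m),\qquad D(z,x_l)<r+\beta.$$
Both $D(o,x_l)$ and $D(z,x_l)$ are below $\delta/2+2\beta$. Their sum is at least $\delta$, so both exceed $\delta/2-2\beta$. Consequently $\rho>\delta/2-3\beta$. These points form a $(k,\eta)$-bipyramid, a contradiction.

(b) Choose $0<\eta<\min(\tau/2,\,r-\delta/2)$. Let $\Pi$ be an $(N+1,\eta)$-bipyramid, with constant reward. Answer each call with some $x_l$ that meets the constraints up to $\tau$, and report infeasibility if there is none.

This rule is valid for the first $N$ calls. Indeed, some $x_l$ has not yet been returned, and for every returned $y$,
$$D(x_l,y)\ge\max\{D(o,y),D(z,y)\}-2\eta.$$
So an admissible answer exists whenever $o$ or $z$ is feasible, and trivially whenever some $x_m$ is. All returned policies are within $\delta/2+\eta<r$ of each other. ∎

### A.3 Proof of Theorem 4.4

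Put $c=\max(1,2^{p-2})$, so that $\kappa_p^p=1/(4c-2)$.

**Lemma A.1.** *Let $o,z\in L_p$, and let $X,X'$ be independent uniform members of a finite list in $L_p$. Then*
$$\tfrac12\|o-z\|_p^p+\mathbb E\|X-X'\|_p^p\le c\big(\mathbb E\|X-o\|_p^p+\mathbb E\|X-z\|_p^p\big).$$

*Proof.* For $p\le2$, apply negative type with coefficient $1$ at each of $o,z$ and coefficient $-2/n$ at each of the $n$ list members. Dividing by $4$ gives the claim.

For $p\ge2$, it suffices to treat real numbers and then integrate. Translate so that $o=-h$ and $z=h$. Convexity and superadditivity of $t\mapsto t^{p/2}$ give
$$|x+h|^p+|x-h|^p\ge2(x^2+h^2)^{p/2}\ge2|x|^p+2|h|^p.$$
The right side of the claim is therefore at least $2^{p-1}\mathbb E|X|^p+\frac12|o-z|^p$.

Let $u(x)=\operatorname{sgn}(x)|x|^{p/2}$. Then
$$|u(x)-u(y)|\ge2^{1-p/2}|x-y|^{p/2}.$$
This follows from superadditivity when the signs agree and from convexity when they differ. Hence
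$$\mathbb E|X-X'|^p\le2^{p-2}\,\mathbb E\big(u(X)-u(X')\big)^2\le2^{p-1}\mathbb E|X|^p.\qquad∎$$

**Proof of (a).** By Theorem 4.2, it suffices to show that $r$ is safe with $k$ and $\eta/\delta$ depending only on $p$ and $r/\delta$.

A fan violating safety for $k,\eta$ has $0\le\rho<r$. Lemma A.1 then gives
$$\tfrac12\delta^p\le c(\rho+\eta)^p+c(r+\eta)^p-(1-1/k)\rho^p.$$
As $k\to\infty$ and $\eta\to0$, the right side converges, uniformly over $\rho\in[0,r]$, to
$$(c-1)\rho^p+cr^p\le(2c-1)r^p<\tfrac12\delta^p.$$
So no violating fan exists once $k$ is large and $\eta/\delta$ is small.

**Proof of (b).** Consider $L_p$ of the disjoint union of the cube $\{\pm1\}^{N+2}$, with uniform probability measure, and $M-1$ atoms of mass one. Let $x_0,\dots,x_N,\xi$ be the coordinate functions of the cube, extended by zero. Let $e_0,\dots,e_{M-2}$ be the indicators of the atoms. Set
$$o=\begin{cases}\xi,&p\le2,\\(2^{p-1}-1)^{1/p}e_0,&p>2,\end{cases}\qquad z=-o.$$
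For $l\ne m$, direct calculation gives
$$\|x_l-x_m\|_p^p=\|x_l-o\|_p^p=\|x_l-z\|_p^p=2^{p-1}=\kappa_p^p\|o-z\|_p^p.$$
By scaling, we may assume that $\delta=\|o-z\|_p$. Put $f_j=x_0+\delta e_j$ for $1\le j\le M-2$, and let
$$\Pi=\{o,z,x_1,\dots,x_N,f_1,\dots,f_{M-2}\}.$$
Give $o,z$ reward $0$ and all other policies reward $1$. These can be viewed as the deterministic policies of a one-step MDP, compared by their terminal states. The policies $o,z,f_1,\dots,f_{M-2}$ are $\delta$-separated, so (1) is feasible.

We claim that none of the first $N$ calls returns $o$ or $z$. Suppose that this holds before a given call. Some $x_l\in\Pi$ has not yet been returned, and it has the same distance as $o$ and $z$ to every returned policy. It is thus feasible whenever either of them is, and it has higher reward. This proves the claim.

Any $M$ distinct returned policies consequently include two of the $x_l$, whose distance is $\kappa_p\delta$. ∎

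### A.4 Proof of Theorem 4.5

Call $w$ *accurate for $o$ at $y$* if $|\langle\varphi(o)-w,\varphi(y)\rangle|\le\eta$. In that case,
$$d(o,y)-2\eta\le\theta_w(y)\le d(o,y).\tag{4}$$

**Lemma A.2.** *For every $o\in\Pi$, there are $t<k^2$ and $w\in W_t$ such that $w$ is accurate for $o$ at every policy returned by the end of round $t$.*

*Proof.* Suppose not, and put $w_0=0$. Given $w_t\in W_t$, choose $y$ returned by the end of round $t$ such that $e=\langle\varphi(o)-w_t,\varphi(y)\rangle$ satisfies $|e|>\eta$. Then $w_{t+1}=w_t+\eta\operatorname{sgn}(e)\varphi(y)$ lies in $W_{t+1}$, and
$$\|\varphi(o)-w_{t+1}\|^2=\|\varphi(o)-w_t\|^2-2\eta|e|+\eta^2<\|\varphi(o)-w_t\|^2-\eta^2.$$
This quantity starts at $1$, so it is negative after $k^2$ steps, which is impossible. ∎

**Lemma A.3.** *For every $o\in\Pi$, there is a list $F(o)$ of $Mk$ answers with the following properties.*

1. *Every $x\in F(o)$ has $J(x)\ge J(o)$.*
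2. *If $y$ was returned before $x\in F(o)$, then $d(x,y)\ge d(o,y)-2\eta$.*
3. *For every $z\in\Pi$, fewer than $k$ members have $d(x,z)<d(o,z)/2-4\eta$.*

*Proof.* Consider the run given by Lemma A.2. By (4), the policy $o$ is feasible in each of its calls. The run thus has $K$ answers, all satisfying properties 1 and 2.

For these answers, $\max(\theta_w(x),0)$ lies in $[0,1)$. Partition this range into $k$ intervals of length $\eta$. One interval $[\rho,\rho+\eta)$ receives at least $K/k=Mk$ answers, and we let $F(o)$ consist of $Mk$ of them. The constraints give $d(x,x')\ge\rho$ for any two of these answers. By (4), each has $d(o,x)\le\rho+3\eta$.

Let $X$ be uniform on any $k$ members of $F(o)$. Since $d(\pi,\pi')=\frac12\|\varphi(\pi)-\varphi(\pi')\|^2$, Lemma A.1 with exponent $2$ yields
$$\mathbb E\,d(X,z)\ge\tfrac12d(o,z)+(1-\eta)\rho-(\rho+3\eta)\ge\tfrac12d(o,z)-4\eta.$$
This proves property 3. ∎

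**Selecting the population.** Let $o_1,\dots,o_M$ be $\delta$-separated, and put $\Delta=1-e^{-\varepsilon}$. Then $d(o_i,o_j)\ge\Delta$ for $i\ne j$. By property 3, at least $Mk-(M-1)(k-1)\ge M$ members $x$ of $F(o_i)$ satisfy
$$d(x,o_j)\ge\Delta/2-4\eta\qquad\text{for all }j\ne i.$$
We can therefore choose such a member $\tilde\pi_i$ for each $i$, from $M$ different calls. Property 1 gives (3).

Take any two chosen answers, and suppose that $\tilde\pi_i$ was returned before $\tilde\pi_j$. Property 2, together with $\Delta\ge\varepsilon-\varepsilon^2/2$ and $\eta\le\varepsilon^2/8$, gives
$$d(\tilde\pi_j,\tilde\pi_i)\ge d(o_j,\tilde\pi_i)-2\eta\ge\Delta/2-6\eta\ge\varepsilon/2-\varepsilon^2.$$
Since $d\le\varepsilon D^p/\delta^p$, we conclude that $D(\tilde\pi_i,\tilde\pi_j)^p\ge(1/2-\varepsilon)\delta^p$.

**Counting calls.** Let $n_t$ be the number of calls through round $t$. Then
$$n_0\le K,\qquad |W_{t+1}|\le2|W_t|n_t,\qquad n_{t+1}\le n_t+K|W_{t+1}|.$$
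Define $u_0=K$ and $u_{t+1}=3u_t^2$. By induction, both $n_t$ and $K|W_t|$ are at most $u_t$. Finally, $3u_t=(3K)^{2^t}$, and substituting $K=Mk^2$ and $t<k^2$ gives the stated bound. ∎
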